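\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{thrm}{Theorem}[section]
\newtheorem{prpstn}{Proposition}
\newtheorem{lmm}{Lemma}
\newtheorem{dfntn}{Definition}
\newtheorem{rmrk}{Remark}
\newcommand{\E}{{\mathbb E}}
\newcommand{\LL}{{\mathbb L}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tm}{t_{mix}}

\title{Trading lags for mixing time in hold-out aggregation for Markov processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A validation trajectory of length $m$ is used to combine $N$ prediction functions for a stationary, uniformly ergodic Markov chain. The loss is bounded, the risk is computed under the stationary law, and no candidate is assumed to be correct. Take a first-order chain with mixing time at most $\tau$, candidates that use one lag, and $m\geq\tau\log_2N$. Every predictor that also uses one lag, the hold-out choice included, has worst-case excess risk at least of order $\sqrt{\tau\log N/m}$, even for reversible chains. We show that, for reversible chains, a randomized predictor with one more lag achieves $\sqrt{\log N/m}+\tau\log N/m$, although this lag says nothing about the future once the kernel is known. The procedure has no tuning parameter, satisfies a high-probability oracle inequality with leading constant one, and adapts to noise conditions. We also find, up to logarithmic factors, the minimax excess risk with any number $\ell\leq m$ of lags. It is $\sqrt{(1+\tau/\ell)\log N/m}$ for general chains and, when $\ell\geq2$, $\sqrt{\log N/m}+\tau\log N/(m\sqrt\ell)$ for reversible chains.
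\end{abstract}

\maketitle

\section{Introduction}
The hold-out method fits $N$ prediction functions on the beginning of a time series and keeps the one with the smallest loss on the next $m$ observations. For independent data and a bounded loss, its risk exceeds that of the best candidate by $O(\sqrt{\log N/m})$, and it adapts to noise conditions (Blanchard and Massart \cite{BM}). Garnier, Langhendries and Rynkiewicz \cite{GLR} extended both properties to uniformly ergodic Markov chains. In their bounds the mixing time $\tau$ multiplies the rate: the first becomes $\sqrt{\tau\log N/m}$, and the fast rates are multiplied by $\tau$ and by the inverse square of a pseudo spectral gap. It is natural to ask whether dependent validation data are really worth only $m/\tau$ independent observations.

Known lower bounds suggest that they are. Such bounds were proved for convex optimization by Duchi et al.\ \cite{Duchi} and for misspecified least squares by Nagaraj et al.\ \cite{Nagaraj}, and Shihab et al.\ \cite{Shihab} state one for classification on reversible chains. For the square loss, Ziemann and Tu \cite{ZT} confine the mixing time to a burn-in, but they need a correct model. Ziemann et al.\ \cite{ZTPM} drop this requirement. Their leading term is a long-run variance, which may itself be $\tau$ times the variance of one observation. Mixing can be avoided altogether when one predicts the next value of the very trajectory used for learning (Han et al.\ \cite{HJW}). That risk differs from the stationary risk of \cite{GLR}, which measures performance on a new trajectory and is the one studied here.

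We show that the answer depends on how many past values the final predictor may read, even when these values are irrelevant to the optimal prediction. For first-order chains, candidates with one lag and $m\geq\tau\log_2N$, the minimax excess risk of randomized predictors with $\ell\leq m$ lags has the following order.
\[
\renewcommand{\arraystretch}{2.2}
\begin{array}{c|c|c}
 & \ell=1 & \ell\geq2\\ \hline
\text{all chains} & \sqrt{\dfrac{\tau\log N}{m}} & \sqrt{\Big(1+\dfrac\tau\ell\Big)\dfrac{\log N}{m}}\\
\text{reversible chains} & \sqrt{\dfrac{\tau\log N}{m}} & \sqrt{\dfrac{\log N}{m}}+\dfrac{\tau\log N}{m\sqrt\ell}
\end{array}
\]
The first column, and the reversible rate for $\ell=2$, are exact up to numerical constants. The other entries are exact up to a power of $\log m$. Thus, on a reversible chain, one extra lag lowers the validation length needed for accuracy $\varepsilon$ from $\tau\varepsilon^{-2}\log N$ to $(\varepsilon^{-2}+\tau\varepsilon^{-1})\log N$.

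The reason is visible with two candidates. Let $\beta(y)$ be their expected loss difference when the current state is $y$, and let $W$ be the stationary mean of $\beta^2$. The hold-out comparison has an error of order at most $\sqrt{(1+\tau W)/m}$, so dependence is harmful only if $W$ is large. For a reversible chain, the previous state and the next state are independent and identically distributed given the current one. By scoring the two forecasts against the \emph{previous} state, we obtain an unbiased estimate of $\beta(y)$ before we have to predict. Leaning towards the winner lowers the risk by a multiple $cW$ of $W$, and $\sqrt{\tau W/m}-cW=O(\tau/m)$ whatever $W$ is.

Several ingredients have earlier sources. Switching between forecasts according to their recent losses is studied by Giacomini and White \cite{GW} and by Aiolfi and Timmermann \cite{AT}, and running a forecast backwards in time is the backcasting of Box and Jenkins \cite{BJ}. Our choice of weights is modelled on $Q$-aggregation (Dai et al.\ \cite{DRZ}). The joint use of forward and backward martingales goes back to Lyons and Zheng \cite{LZ}. Sharan et al.\ \cite{Sharan} bound the error caused by a short window when the process has long memory. Here the window is already long enough for a known kernel, and the extra lags reduce the estimation error. To our knowledge, this effect and the rates in the second column have not appeared in the literature on learning from a Markov trajectory.

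Section 2 presents the model and two concentration inequalities. Section 3 defines the procedures. Section 4 gives oracle inequalities for bounded losses and candidates with any number of lags, and Section 5 refines them under noise conditions. Section 6 gives the minimax rates. The longer proofs are in the Appendix.

\section{The model}
\subsection{The observed process}
Let $(Z_t)_{t\in\mathbb Z}$ be a stationary Markov chain on a Polish space, with kernel $K$ and stationary law $Q$. We observe $Y_t=\varphi(Z_t)\in\mathcal Y$, where $\varphi$ is measurable. This includes Markov chains of any finite order, with $Z_t$ the vector of the last observations.

\begin{dfntn}
The mixing time is
\[
\tm=\min\Big\{t\geq1:\ \sup_zd_{TV}(K^t(z,\cdot),Q)\leq\tfrac14\Big\}.
\]
The chain is reversible if $(Z_{-t})_{t\in\mathbb Z}$ has the same law as $(Z_t)_{t\in\mathbb Z}$.
\end{dfntn}

We always assume uniform ergodicity, that is, $\tm<\infty$. The usual submultiplicativity argument (see \cite{RR}) then gives
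\begin{equation}\label{mix}
\sup_zd_{TV}(K^{t}(z,\cdot),Q)\leq2^{-j}\qquad\text{for all integers } j\geq1,\ t\geq j\,\tm.
\end{equation}
Reversibility is assumed only where stated. It concerns $(Z_t)$, not the vector of lags used for prediction. We write $\E_Q$ for expectation under the law of the stationary process. The letters $c,C$ denote positive numerical constants that may change from line to line.

\subsection{Candidates, predictors and risk}
Let $L$ be a measurable loss with values in $[0,1]$. The observations up to time $0$ form the learning set. From them, an arbitrary method produces $N\geq2$ prediction functions $g_1,\dots,g_N$ of the last $p\geq1$ observations. The validation set is $Y_1,\dots,Y_m$. In Sections 2 to 5, probabilities are conditional on an arbitrary realization of $(Z_t)_{t\leq0}$, so the candidates are fixed. We put
\[
L^k_t=L\big(g_k(Y_{t-1},\dots,Y_{t-p}),Y_t\big),\qquad\tau=\tm+p-1.
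\]

\begin{dfntn}
A predictor with $\ell$ lags is a possibly randomized function $g$ of the last $\ell$ observations. Its risk is
\[
\LL(g)=\E_Q\,L\big(g(Y_{t-1},\dots,Y_{t-\ell}),Y_t\big),
\]
where the expectation includes the randomization. If $g$ was built from data, it is held fixed and the expectation is over an independent stationary trajectory. The excess risk of $g$ is $\LL(g)-\min_k\LL(g_k)$.
\end{dfntn}

When the loss is convex in the prediction, averaging over the randomization gives a deterministic predictor whose risk is no larger.

\subsection{Concentration inequalities}
Fix an integer $r\geq1$ with $m\geq4r$. For $f_t=f(Z_{t-r},\dots,Z_{t+r})$, the validation mean is
\[
\overline f=\frac1{m-2r}\sum_{t=r+1}^{m-r}f_t .
\]
Part (a) of the next lemma is a Bernstein inequality of a known type (see Paulin \cite{Paulin}). Both parts are proved in the Appendix.

\begin{lmm}\label{conc}
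Let $|f|\leq2$, $T=\tm+r$ and $x\geq1$. Each of the following inequalities holds with probability at least $1-5e^{-x}$.
\begin{enumerate}
\item[(a)] Without further assumption,
\[
|\overline f-\E_Qf_0|\leq C\Big(\sqrt{\frac{Tx\,\E_Qf_0^2}{m}}+\frac{Tx}m\Big).
\]
\item[(b)] If $\E_Q(f_t\mid Z_s,\,s\leq t)=0$, or if the chain is reversible and $\E_Q(f_t\mid Z_s,\,s\geq t)=0$,
\[
|\overline f|\leq C\Big(\sqrt{\frac{rx\,\E_Qf_0^2}{m}}+\frac{Tx}m\Big).
\]
\end{enumerate}
\end{lmm}

\section{Hold-out with duels}
\subsection{Signals}
Fix a block length $b\geq1$ and put $r=p+b-1$. We assume $m\geq4r$. Otherwise the remainders in Sections 4 and 5 exceed one, and the bounds hold for any predictor.

The mean loss of $g_k$ along a path is
\[
\Lambda_k(y_0,\dots,y_r)=\frac1b\sum_{s=p}^rL\big(g_k(y_{s-1},\dots,y_{s-p}),y_s\big).
\]
Reading the series forwards and backwards from time $t$ gives
\[
F^k_t=\Lambda_k(Y_t,Y_{t+1},\dots,Y_{t+r}),\qquad B^k_t=\Lambda_k(Y_t,Y_{t-1},\dots,Y_{t-r}).
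\]
Up to edge effects, $\hat L_k=\overline{F^k}$ is the usual hold-out estimate of $\LL(g_k)$.

For a pair $(i,j)$, write $D=L^i-L^j$, $F=F^i-F^j$, $B=B^i-B^j$ and $\sigma_{ij}^2=\E_QD_0^2$. A \emph{signal} for this pair is a function $u_t\in[-1,1]$ of observations made before time $t$. Its \emph{gain} is $\E_Q(u_tD_t)$. We use
\[
u^{\rm tr}_t=\frac2{b^2}\sum_{s=1}^{b-1}(b-s)D_{t-s},\qquad u^{\rm back}_t=\frac1b\sum_{s=p}^rB_{t-s},
\]
which need $r$ and $2r$ lags respectively. By stationarity, their gains are
\begin{equation}\label{gains}
\E_Q(u^{\rm tr}_tD_t)=\E_QF_0^2-\sigma_{ij}^2/b,\qquad\E_Q(u^{\rm back}_tD_t)=\E_Q(B_0F_0).
\end{equation}

\begin{dfntn}
Each of the following two rules gives scores to a short list of signals.
\begin{itemize}
\item The trend rule with block length $b$ gives the signals $\pm u^{\rm tr}$ the scores $\pm\big(\overline{F^2}-\overline{D^2}/b\big)$.
\item The backcast rule takes $b=p$. It gives the signals $0$, $u^{\rm tr}$ and $u^{\rm back}$ the scores $0$, $\overline{F^2}-2\overline{D^2}/p$ and $\overline{BF}$.
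\end{itemize}
For each pair, let $u^{ij}$ be a signal with the highest score, $\Gamma_{ij}$ its score, and $G_{ij}$ its gain.
\end{dfntn}

The matrix $\Gamma$ is symmetric, has nonnegative entries, and is computed from the validation set.

\subsection{The predictor}
\begin{dfntn}
Let $\hat w$ minimize, over probability vectors $w$,
\begin{equation}\label{crit}
\sum_kw_k\hat L_k-\frac18\sum_{i,j}w_iw_j\Gamma_{ij}.
\end{equation}
To predict at time $t$, the predictor $\hat g$ draws $I$ and $J$ independently from $\hat w$. It follows $g_I$ with probability $(1-u^{IJ}_t)/2$, and $g_J$ otherwise.
\end{dfntn}

The trend rule uses $p+b-1$ lags and the backcast rule uses $4p-2$. For $p=1$, the only nonzero signal of the backcast rule is
\[
u^{\rm back}_t=L(g_i(Y_{t-1}),Y_{t-2})-L(g_j(Y_{t-1}),Y_{t-2}).
\]
The mean loss in a duel between $i$ and $j$ is $(L^i_t+L^j_t-u^{ij}_tD_t)/2$. Hence
\begin{equation}\label{risk}
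\LL(\hat g)=\sum_k\hat w_k\LL(g_k)-\frac12\sum_{i,j}\hat w_i\hat w_jG_{ij}.
\end{equation}
Let $\tilde k$ minimize $\LL(g_k)$, and put $e_k=\LL(g_k)-\LL(g_{\tilde k})$. The validation error for a pair is
\[
\rho_{ij}=\max\big\{|\hat L_i-\hat L_j-(e_i-e_j)|,\ \Gamma_{ij}-G_{ij}\big\}.
\]
The following deterministic lemma shows that an error costs nothing as long as it is a small fraction of the score.

\begin{lmm}\label{duel}
Let $\varepsilon\geq0$. If $\rho_{ij}\leq(\Gamma_{ij}+e_i+e_j)/10+\varepsilon$ for all $i,j$, then $\LL(\hat g)\leq\LL(g_{\tilde k})+2\varepsilon$.
\end{lmm}

\subsection*{Proof}
Put $e=\sum_i\hat w_ie_i$, $\gamma=\sum_{i,j}\hat w_i\hat w_j\Gamma_{ij}$ and $\gamma'=\sum_i\hat w_i\Gamma_{i\tilde k}$. The derivative of \eqref{crit} at $\hat w$ in the direction of the vertex $\tilde k$ is nonnegative, so
\[
\sum_i\hat w_i(\hat L_i-\hat L_{\tilde k})\leq\frac{\gamma-\gamma'}4 .
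\]
The assumption for the pairs $(i,\tilde k)$ gives $e\leq(\gamma-\gamma')/4+(\gamma'+e)/10+\varepsilon$. As $\gamma'\geq0$, we get $e\leq\frac5{18}\gamma+\frac{10}9\varepsilon$. By \eqref{risk} and the assumption for all pairs,
\[
\LL(\hat g)-\LL(g_{\tilde k})\leq e-\frac\gamma2+\frac{\gamma+2e}{20}+\frac\varepsilon2
\leq\Big(\frac{11}{36}-\frac9{20}\Big)\gamma+\Big(\frac{11}9+\frac12\Big)\varepsilon\leq2\varepsilon.\quad\blacksquare
\]

\begin{rmrk}
The criterion \eqref{crit} need not be convex. The proof uses only the first-order condition, so any point satisfying that condition can replace $\hat w$ in all our results.
\end{rmrk}

\section{Oracle inequalities for bounded losses}
In this section and the next, $0<\delta<1$ and $x=\ln(2N/\delta)$.

\subsection{Bound on the validation errors}
Let $m_*=mb/(\tau+b)$ for the trend rule, and $m_*=m$ for the backcast rule.

\begin{prpstn}\label{errors}
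Consider the trend rule, or the backcast rule with a reversible chain. With probability at least $1-\delta$, for all $i,j$,
\[
\rho_{ij}\leq\frac{\Gamma_{ij}}{10}+C\Big(\sigma_{ij}\sqrt{\frac x{m_*}}+\frac{(\tau+b)x}m\Big).
\]
\end{prpstn}

\subsection*{Proof}
We apply Lemma \ref{conc}, with $4x$ in place of $x$, to at most seven functions for each pair. Since $35N^2e^{-4x}\leq\delta$, all these inequalities hold together with probability at least $1-\delta$. Fix a pair and drop its indices. Put $V=\E_QF_0^2$ and $\eta=Tx/m=(\tau+b)x/m$. Note that $\hat L_i-\hat L_j-(e_i-e_j)=\overline F-\E_QF_0$.

\emph{Trend rule.} Let $E$ be the larger of $|\overline F-\E_QF_0|$ and $|\overline{F^2}-\overline{D^2}/b-(V-\sigma^2/b)|$. By \eqref{gains}, $\rho\leq E$ and $V\leq\Gamma+E+\sigma^2/b$. The functions $F$, $F^2$ and $D^2$ have second moments at most $V$, $V$ and $\sigma^2$. Part (a) gives $E\leq C(\sqrt{V\eta}+\sigma\sqrt\eta/b+\eta)$. Since $\eta/b=x/m_*$,
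\begin{equation}\label{self}
E\leq C\sqrt{(\Gamma+E)\eta}+C\big(\sigma\sqrt{x/m_*}+\eta\big).
\end{equation}
The first term is at most $(\Gamma+E)/11+C\eta$. Rearranging gives
\begin{equation}\label{self2}
E\leq\Gamma/10+C\big(\sigma\sqrt{x/m_*}+\eta\big).
\end{equation}

\emph{Backcast rule.} Part (a) for $F^2$ and $D^2$ gives
\[
|\overline{F^2}-V|\leq V/20+C\eta,\qquad|\overline{D^2}-\sigma^2|\leq\sigma^2/20+C\eta.
\]
Because $\overline{F^2}-2\overline{D^2}/p\leq\Gamma$, it follows that
\begin{equation}\label{tr}
V-\frac{\sigma^2}p\geq\frac9{10}\Big(\overline{F^2}-\frac{2\overline{D^2}}p\Big)-C\eta,\qquad V\leq C\Big(\Gamma+\frac{\sigma^2}p+\eta\Big).
\end{equation}
By the first inequality, $\Gamma-G\leq\Gamma/10+C\eta$ if $u^{\rm tr}$ is selected. If the zero signal is selected, then $\Gamma=G=0$.

By reversibility and the Markov property, $F_t$ and $B_t$ are independent and identically distributed given $Z_t$. Let $\beta_t$ be their common conditional mean, which is a function of $Z_t$. The gain of $u^{\rm back}$ is then $W=\E_Q\beta_0^2$. It remains to prove \eqref{self2} for
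\[
E=\max\big\{|\overline F-\E_QF_0|,\ |\overline{BF}-W|\big\}.
\]
Write
\[
F=\beta+(F-\beta),\qquad BF=\beta^2+B(F-\beta)+\beta(B-\beta).
\]
The functions $\beta$ and $\beta^2$ have second moments at most $W$, and we apply part (a) to them. The functions $F-\beta$ and $B(F-\beta)$ are centered given $(Z_s)_{s\leq t}$, and $\beta(B-\beta)$ is centered given $(Z_s)_{s\geq t}$. These three have second moments at most $V$, and we apply part (b) to them. Since $r\leq2p$,
\[
E\leq C\big(\sqrt{W\eta}+\sqrt{pVx/m}+\eta\big).
\]
Now $W\leq\Gamma+E$. Also, \eqref{tr} and $px/m\leq\eta$ give $pVx/m\leq C(\Gamma\eta+\sigma^2x/m+\eta^2)$. Thus \eqref{self} holds with $m_*=m$, and \eqref{self2} follows. $\blacksquare$

\subsection{Oracle inequalities}
Since $\sigma_{ij}\leq1$ and $p\leq\tau$, Lemma \ref{duel} and Proposition \ref{errors} give the following two theorems.

\begin{thrm}\label{rev}
Assume that the chain is reversible. For any realization of the learning set, with probability at least $1-\delta$, the backcast rule satisfies
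\[
\LL(\hat g)\leq\min_k\LL(g_k)+C\Big(\sqrt{\frac xm}+\frac{\tau x}m\Big).
\]
This predictor uses $4p-2$ lags, that is, two lags when $p=1$.
\end{thrm}

\begin{thrm}\label{gen}
Reversibility is not assumed. For any $b\geq1$ and any realization of the learning set, with probability at least $1-\delta$, the trend rule satisfies
\[
\LL(\hat g)\leq\min_k\LL(g_k)+C\Big(\sqrt{\Big(1+\frac\tau b\Big)\frac xm}+\frac{(\tau+b)x}m\Big).
\]
This predictor uses $p+b-1$ lags.
\end{thrm}

Neither rule uses $\tm$ or an estimate of it. With $b=\lceil\sqrt{m/x}\rceil$, the remainder of Theorem \ref{gen} is at most $C(\sqrt{x/m}+\tau x/m)$. The cost of dependence can therefore be made additive for every uniformly ergodic chain. Reversibility lets us do so with a number of lags that depends neither on $m$ nor on $\tm$.

\section{Fast rates under noise conditions}
The same predictors adapt to low noise. We state the condition in terms of second moments.

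\paragraph{Noise assumption ${\bf (H)}$:}
\begin{itemize}
\item There is a prediction function $g^*$, with losses $L^*_t$, such that $\Delta=\min_k\LL(g_k)-\LL(g^*)\geq0$.
\item There is a nondecreasing function $\omega\geq0$, with $\omega(y)/\sqrt y$ nonincreasing, such that for every $k$,
\[
\sqrt{\E_Q(L^k_0-L^*_0)^2}\leq\omega\big(\LL(g_k)-\LL(g^*)\big).
\]
\end{itemize}
For $s>0$, let $\varepsilon^*(s)=\inf\{\varepsilon>0:\omega(\varepsilon)\leq\sqrt s\,\varepsilon\}$.

\begin{thrm}\label{noise}
Assume ${\bf (H)}$. Consider either the backcast rule with a reversible chain, for which $b=p$ and $m_*=m$, or the trend rule, for which $m_*=mb/(\tau+b)$. For any realization of the learning set, with probability at least $1-\delta$,
\[
\LL(\hat g)\leq\min_k\LL(g_k)+C\Big(\omega(\Delta)\sqrt{\frac x{m_*}}+\varepsilon^*\Big(\frac{m_*}x\Big)+\frac{(\tau+b)x}m\Big).
\]
\end{thrm}

\subsection*{Proof}
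Put $s=m_*/x$ and $\varepsilon^*=\varepsilon^*(s)$. The function $\omega$ is subadditive, because $\omega(y)/y$ is nonincreasing. Hence $\sigma_{ij}\leq2\omega(\Delta)+\omega(e_i)+\omega(e_j)$. The two monotonicity properties give $\omega(y)/\sqrt s\leq\max(\varepsilon^*,\sqrt{\varepsilon^*y})$ for all $y\geq0$. If $C_0$ is the constant of Proposition \ref{errors}, we obtain
\[
C_0\frac{\sigma_{ij}}{\sqrt s}\leq\frac{e_i+e_j}{10}+C\Big(\frac{\omega(\Delta)}{\sqrt s}+\varepsilon^*\Big).
\]
Lemma \ref{duel} concludes the proof. $\blacksquare$

\begin{rmrk}
Under the Mammen--Tsybakov condition $\omega(y)=(y/h)^{\alpha/2}$, with $0\leq\alpha\leq1$, the remainder for the backcast rule on a reversible chain is of order
\[
\sqrt{\frac{\Delta^\alpha x}{h^\alpha m}}+\Big(\frac x{h^\alpha m}\Big)^{1/(2-\alpha)}+\frac{\tau x}m .
\]
The first two terms are those of the aggregation rate for independent data (Lecu\'e \cite{Lecue}). In \cite{GLR}, the term in $m^{-1/(2-\alpha)}$ is multiplied by $\tm/\gamma_{ps}^2$, where $\gamma_{ps}$ is the pseudo spectral gap, and the leading constant is larger than one.
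\end{rmrk}

\section{Minimax rates for a given number of lags}
In this section $p=1$, the candidates are fixed, and $(Y_t)$ is itself a stationary first-order chain. The integer $\tau\geq1$ is now a known upper bound on $\tm$. Define
\[
\mathcal R_\ell=\sup_{\mathcal Y,L,g_1,\dots,g_N}\ \inf_{\hat g}\ \sup_{K:\,\tm\leq\tau}\Big(\E\,\LL(\hat g)-\min_k\LL(g_k)\Big).
\]
The infimum is over all procedures that turn $Y_1,\dots,Y_m$ into a predictor with $\ell$ lags. This predictor need not follow one of the candidates. Let $\mathcal R^{\rm rev}_\ell$ be the same quantity with $K$ restricted to reversible kernels.

\begin{thrm}\label{minimax}
Let $d=\lfloor\log_2N\rfloor$, $m\geq\max(2,\tau d)$ and $1\leq\ell\leq m$. Put
\[
\phi_\ell=\sqrt{\Big(1+\frac\tau\ell\Big)\frac dm},\qquad\phi^{\rm rev}_\ell=\sqrt{\frac dm}+\frac{\tau d}{m\sqrt\ell}.
\]
\begin{enumerate}
\item[(i)] $c\sqrt{\tau d/m}\leq\mathcal R^{\rm rev}_1\leq\mathcal R_1\leq C\sqrt{\tau d/m}$.
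\item[(ii)] $c\,\phi_\ell\leq\mathcal R_\ell\leq C(\ln m)^{1/2}\phi_\ell$. The logarithm can be removed if $m\geq\tau d\min(\ell,\tau)$.
\item[(iii)] If $\ell\geq2$, then $c\,\phi^{\rm rev}_\ell\leq\mathcal R^{\rm rev}_\ell\leq C(\ln m)^{3/2}\phi^{\rm rev}_\ell$. The logarithm can be removed if $\ell=2$ or $m\geq\tau^2d$.
\end{enumerate}
The lower bounds hold for the misclassification loss on sufficiently large finite state spaces.
\end{thrm}

The upper bounds without logarithms follow by integrating over $\delta$ in Theorem \ref{rev}, and in Theorem \ref{gen} with $b=\min(\ell,\tau)$. The other upper bounds use different procedures, which depend on $\tau$. They are proved in the Appendix, together with the lower bounds. We do not know whether the remaining logarithms are necessary.

\begin{rmrk}
Up to logarithms, the independent rate $\sqrt{d/m}$ is reached with about $\tau$ lags for general chains, and with about $\max(2,\tau^2d/m)$ lags for reversible chains. Part (ii) with $\ell=2$ shows that no procedure satisfies Theorem \ref{rev} for all non-reversible chains.
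\end{rmrk}

\section{Appendix}
\subsection{Proof of Lemma \ref{conc}}
By scaling, we may assume $|f|\leq1$. By \eqref{mix}, the chain started from any $Z_0$ can be coupled with a stationary chain so that the two agree from time $\tm\lceil2x\rceil$ on, with probability at least $1-e^{-x}$. On this event the two values of $\overline f$ differ by at most $CTx/m$. It is therefore enough to treat the stationary chain, with failure probability $4e^{-x}$. Put $n=m-2r\geq m/2$ and $v=\E_Qf_0^2$.

(a) Let $S=2r+4\tm$. Let $P$ be the $S$-step kernel of the chain of windows $(Z_{t-r},\dots,Z_{t+r})$, and let $\Pi$ be integration against its stationary law. By \eqref{mix}, each $P(z,\cdot)$ is within $1/16$ of that law in total variation. The Cauchy--Schwarz inequality gives $((P-\Pi)h)^2\leq\frac18(P+\Pi)h^2$, so $\|P-\Pi\|\leq\frac12$ in $L^2$.

We use a factorization in the manner of Le\'on and Perron \cite{LP}. Write $P=HP'H$, where $H=\Pi+2^{-1/2}(I-\Pi)$ and $P'=\Pi+2(P-\Pi)$. Then $\|P'\|\leq1$ and $H1=1$. Let $\tilde f=f-\E_Qf_0$ and $|\lambda|\leq1/8$, and let $M$ be multiplication by $e^{\lambda\tilde f}$. We have
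\[
\E_Q\exp\Big(\lambda\sum_{i=1}^k\tilde f_{iS}\Big)=\langle1,M(PM)^{k-1}1\rangle\leq\|HMH\|^k.
\]
The operator $HMH$ is self-adjoint and positive. Take a unit vector $a+h$, with $a$ constant and $\Pi h=0$. Since $|\lambda\tilde f|\leq1/4$, the quadratic form of $HMH$ at this vector is
\begin{align*}
a^2\,\Pi e^{\lambda\tilde f}+\sqrt2\,a\langle e^{\lambda\tilde f}-1,h\rangle+\tfrac12\langle h,Mh\rangle
&\leq a^2(1+\lambda^2v)+2|\lambda|\sqrt v\,\|h\|+\tfrac23\|h\|^2\\
&\leq1+4\lambda^2v.
\end{align*}
H\"older's inequality over the residue classes modulo $S$ now gives $\E_Q\exp(\lambda\sum_t\tilde f_t)\leq\exp(4Snv\lambda^2)$ for $|\lambda|\leq1/(8S)$. Chernoff's bound proves (a), with failure probability $2e^{-x}$.

(b) The second case is the first one for the reversed chain. In the first case, the $f_t$ are martingale differences along each residue class modulo $r$. Let $v_t=\E_Q(f_t^2\mid Z_s,\,s\leq t)$. The bound $e^y\leq1+y+y^2$ for $|y|\leq1$, and H\"older's inequality over these classes, give
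\[
\E_Q\exp\Big(\lambda\sum_tf_t-r\lambda^2\sum_tv_t\Big)\leq1\qquad\text{for }|\lambda|\leq1/r.
\]
The variable $v_t\in[0,1]$ is a function of $Z_{t-r},\dots,Z_t$ and has mean $v$. By (a), with probability at least $1-2e^{-x}$, we have $\sum_tv_t\leq v':=2nv+CTx$, where we take $C\geq1$. Choose $\lambda=\pm\sqrt{x/(rv')}$, which is allowed since $v'\geq rx$. Markov's inequality yields $|\sum_tf_t|\leq2\sqrt{rv'x}$ with probability at least $1-4e^{-x}$. As $r\leq T$, this proves (b). $\blacksquare$

\subsection{Proof of the lower bounds in Theorem \ref{minimax}}
We apply Assouad's method to three families of chains with a common form.

\emph{The common form.} Take a finite set of sites $\xi$, each with a type $a(\xi)\in\{0,\dots,d\}$ and a parameter $\theta_\xi\in[-1,1]$. Let $\xi\mapsto\xi^+$ be a permutation of the sites that preserves a probability $\mu$. The states are the hubs $(\xi,0)$ and the leaves $(\xi,\pm1)$. A kernel $P$ sends $(\xi,0)$ to $(\xi,\pm1)$ with probability $(1\pm\theta_\xi)/2$, and sends both leaves to $(\xi^+,0)$. It preserves
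\[
Q(\xi,0)=\mu(\xi)/2,\qquad Q(\xi,\pm1)=\mu(\xi)(1\pm\theta_\xi)/4.
\]
Let $K=(1-q)P+qQ$, so that the chain restarts from $Q$ with probability $q$ at each step. Unless stated otherwise, $q=1-4^{-1/\tau}\leq\min(3/4,2/\tau)$. Then $\tm\leq\tau$. If $\xi^+=\xi$ for all $\xi$, the chain is reversible.

The candidates are indexed by $\zeta\in\{-1,1\}^d$, with the convention $\zeta_0=1$, and are repeated if $N>2^d$:
\[
g_\zeta(\xi,0)=(\xi,\zeta_{a(\xi)}),\qquad g_\zeta(\xi,\pm1)=(\xi^+,0).
\]
Call \emph{context} the $\ell$ states of the test trajectory seen by a predictor $g$. When the context ends at a hub $(\xi,0)$, let $v\in[-1,1]$ be the probability that $g$ predicts $(\xi,1)$ minus the probability that it predicts $(\xi,-1)$. Its probability of success is at most $(1-q)(1+\theta_\xi v)/2+\max\mu$ at a hub, and at most $1-q+\max\mu$ at a leaf. Therefore
\begin{equation}\label{low}
\LL(g)-\LL(g_\zeta)\geq\frac{1-q}4\,\E_Q\big[\theta_\xi(\zeta_{a(\xi)}-v)\mid\text{the context ends at a hub}\big]-\max\mu.
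\end{equation}

We draw $\zeta$ uniformly, choose $\theta$ according to $\zeta$, and average \eqref{low} over these choices and the validation set. Call \emph{itinerary} the validation set and the context, with their restart times, but with the signs of the leaves erased. Its law does not depend on $(\zeta,\theta)$. Given the itinerary and $\theta$, the signs are independent, and a sign at site $\xi'$ has mean $\theta_{\xi'}$.

Suppose that $v$ depends on a uniform sign $\zeta_a$ only through $n$ conditionally independent signs of mean $\varepsilon\zeta_a$, where $\varepsilon\leq1/2$. Each sign contributes at most $4\varepsilon^2$ to the Kullback--Leibler divergence, so Pinsker's inequality gives
\begin{equation}\label{pinsker}
\E(1-\zeta_av)\geq1-\varepsilon\sqrt{2n}.
\end{equation}
In each family, sites have a uniformly distributed first coordinate in $\{1,\dots,M\}$. Terms $o(1)$ refer to $M\to\infty$ and are uniform over procedures. In particular, $\max\mu=o(1)$.

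\emph{First family: cycles.} The sites are $(z,a_1,\dots,a_\ell,i)$, with $z\leq M$, $a_j\in\{1,\dots,d\}$ and $i\in\mathbb Z/\ell\mathbb Z$. The type is $a_i$, the permutation adds one to $i$, and $\mu$ is uniform. Given $\zeta$, the $\theta_\xi$ are independent signs of mean $\varepsilon\zeta_{a(\xi)}$. Repeated visits to a site thus reveal only one sign.

Let $\xi$ be the site at which the context ends. Without a restart, its leaf was last visited $2\ell-1$ steps before its hub, which is outside the context. The validation set, and the part of the context before the last restart, are independent of $\xi$. So $\theta_\xi$ is revealed with probability at most $(m+\ell)/M=o(1)$.

For an itinerary that does not reveal it, $\theta_\xi$ is independent of $v$ given $\zeta$. The mean of $\theta_\xi(\zeta_{a(\xi)}-v)$ is then $\varepsilon\,\E(1-\zeta_{a(\xi)}v)$. We apply \eqref{pinsker}, where $n$ counts the other sites of type $a(\xi)$ whose signs are revealed.

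Put $m'=m\min(1,\ell/\tau)$, so that $m'\geq\max(d,\ell)$. The expected number of distinct sites in the validation set is at most $\min\{m,\ell(1+mq)\}\leq3m'$, and the context contains at most $\ell\leq m'$ sites. The type $a(\xi)$ is uniform. It is independent of the validation set, of the context before the last restart, and of the other types on the cycle of $\xi$. Hence $\E n\leq4m'/d$.

With $\varepsilon=\frac16\sqrt{d/m'}$, Jensen's inequality gives $\varepsilon\,\E\sqrt{2n}\leq1/2$. The average of \eqref{low} is then at least $\varepsilon/32-o(1)$. This proves the lower bound in (ii). For $\ell=1$ the permutation is the identity, which gives the lower bound in (i).

\emph{Second family: rare types.} The sites are $(z,a)$, with $z\leq M$ and type $a\in\{0,\dots,d\}$. We take $\xi^+=\xi$ and $\theta_\xi=\varepsilon\zeta_{a(\xi)}$. Each nonzero type has mass $\nu/d$, and type $0$ has mass $1-\nu$. The chain is reversible, and the integrand in \eqref{low} is $\varepsilon(1-\zeta_{a(\xi)}v)\geq0$.

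Take $\nu=\tau d/(6m)$ and $\varepsilon=1/(3\sqrt\ell)$. The type changes only at restarts. A given nonzero type therefore appears in the validation set with probability at most $(1+mq)\nu/d\leq1/2$. When it does not appear, \eqref{pinsker} applies with $n\leq\ell$, and its right-hand side is at least $1/2$. The average of \eqref{low} is thus at least $\varepsilon\nu/64-o(1)$, which is of order $\tau d/(m\sqrt\ell)$.

\emph{Third family: frequent restarts.} Keep the form of the second family, with $\nu=1$ and $q=3/4$, so that $\tm=1$. Let $n$ count the visits to leaves of type $a(\xi)$. The validation set contributes at most $m/d$ to $\E n$. The context contributes at most $\ell/d$ before its last restart, and at most $\sum_{j\geq1}4^{-j}\leq1$ from that restart on. Hence $\E n\leq3m/d$. With $\varepsilon=\frac16\sqrt{d/m}$, the average of \eqref{low} is at least $\varepsilon/32-o(1)$.

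The second and third families together give the lower bound in (iii). $\blacksquare$

\subsection{Proof of the upper bound in Theorem \ref{minimax}(ii)}\label{windows}
Let $t_0=\tau\lceil2\log_2m\rceil$. For any $n_0\geq1$, the validation set contains $J=\lfloor m/(n_0+t_0)\rfloor$ windows of $n_0$ transitions, separated by $t_0$ steps. By \eqref{mix}, their joint law is within $J/m^2\leq1/m$, in total variation, of that of independent stationary windows. We may therefore assume that they are independent, at a cost of $1/m$ in expected risk. In the analysis we add a fictitious independent window, numbered $J+1$.

Take $n_0=\ell$. The predictor draws $j\in\{0,\dots,J\}$ and $s\in\{0,\dots,\ell-1\}$ uniformly. It follows $g_k$ with probability proportional to $e^{-\lambda S_k}$, where $S_k$ is the total loss of $g_k$ on the first $j$ windows and on the last $s$ transitions of the test trajectory. This uses at most $\ell$ lags.

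By stationarity, its expected risk is the expected mean loss of exponential weights run through all $J+1$ windows. On any sequence of $n$ rounds with losses in $[0,1]$, exponential weights with $\lambda=\sqrt{8\ln N/n}$ lose at most $\sqrt{n\ln N/2}$ more than the best candidate \cite[Theorem 2.2]{CBL}. Here $n=(J+1)\ell\geq m\ell/(\ell+t_0)$, so
\[
\mathcal R_\ell\leq\sqrt{\Big(1+\frac{t_0}\ell\Big)\frac{\ln N}{2m}}+\frac1m.\quad\blacksquare
\]

\subsection{Proof of the upper bound in Theorem \ref{minimax}(iii)}
We handle large loss differences within a block by an online strategy, and small ones by backcasting a whole block. The online strategy must cost almost nothing when no large difference occurs, as in Kapralov and Panigrahy \cite{KP}. We obtain it from the potential argument of drifting games (Schapire \cite{Schapire}).

Consider $b$ rounds. In each round, a strategy chooses a probability vector on the candidates, using the previous rounds, and pays the corresponding mean loss. Its regret $R_k$ is its total loss minus that of $g_k$. Let $S_j$ be a sum of $j$ independent uniform signs.

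\begin{lmm}\label{potential}
Let $\Phi:\mathbb R\to\mathbb R$ be convex and nondecreasing.
\begin{enumerate}
\item[(a)] For every probability vector $w$, some strategy satisfies $\sum_kw_k\Phi(R_k)\leq\E\Phi(S_b)$ on every sequence of losses in $[0,1]$.
\item[(b)] Suppose that $\Phi$ is also $1$-Lipschitz. Given $k$ and a strategy with total loss $H$ and regret $R_k$, there is a second strategy whose total loss is always at most $H-\Phi(R_k)+\E\Phi(S_b)$.
\end{enumerate}
\end{lmm}

\noindent\emph{Proof.}
Put $\Phi_t(y)=\E\Phi(y+S_{b-t})$ and $\kappa_t(y)=(\Phi_t(y+1)-\Phi_t(y-1))/2\geq0$. By convexity,
\begin{equation}\label{drift}
\Phi_t(y+z)\leq\Phi_{t-1}(y)+\kappa_t(y)z\qquad\text{for }|z|\leq1.
\end{equation}
Let $y_k$ be the regret before round $t$, and $z_k$ its increment in that round.

For (a), follow $g_k$ with probability proportional to $w_k\kappa_t(y_k)$, and arbitrarily if these numbers all vanish. Then $\sum_kw_k\kappa_t(y_k)z_k=0$, and \eqref{drift} telescopes.

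For (b), we have $\kappa_t\leq1$. Follow $g_k$ with probability $\kappa_t(y_k)$, and the first strategy otherwise. This saves $\kappa_t(y_k)z_k$ in round $t$. By \eqref{drift}, the savings add up to at least $\Phi(R_k)-\E\Phi(S_b)$. $\blacksquare$

\medskip
\emph{Step 1: strategies within a block.} Let $b=\min(\lfloor\ell/2\rfloor,\tau)$ and $A=\sqrt{2b\ln m}$, and define
\[
\chi(y)=\max(-A,\min(y,A)),\qquad\psi(y)=A\big(e^{(y-A)_+/A}-1\big).
\]
Since $A^2\geq b$, we have $\psi(y)\leq Ae^{A(y-A)/b}$. Hence $\E\psi(S_b)\leq Ae^{-A^2/(2b)}=A/m$. By symmetry, $\E\chi(S_b)=0$ and $\E\max(S_b,-A)=\E(S_b-A)_+\leq A/m$.

Fix a probability vector $w$. Let $\pi$ be the strategy of Lemma \ref{potential}(a) for the convex function $\chi+4\psi$. On any path of $b$ transitions, write $R_k$ for its regrets, $\chi_k=\chi(R_k)$ and $\psi_k=\psi(R_k)$. Then
\begin{equation}\label{budget}
\langle w,\chi\rangle+4\langle w,\psi\rangle\leq4A/m.
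\end{equation}
Lemma \ref{potential}(b), with $\Phi(y)=\max(y,-A)$, gives strategies $\pi_k$ that save at least $\chi_k-A/m$ compared with $\pi$.

\emph{Step 2: a predictor for each $w$.} To predict at time $t$, the predictor $g_w$ draws $s$ uniformly in $\{1,\dots,b\}$ and takes $t-s$ as its origin. It computes the vector $\chi^-=(\chi_k)_k$ on the reversed path $Y_{t-s},Y_{t-s-1},\dots,Y_{t-s-b}$, and forms the probability vector
\[
w'_k=w_k\Big(1+\frac{\chi^-_k-\langle w,\chi^-\rangle}{2A}\Big).
\]
It then plays round $s$ along the forward path from the origin, using $\pi$ with probability $1/2$ and $\pi_k$ with probability $w'_k/2$. This needs at most $2b\leq\ell$ lags.

Given the state $y$ at the origin, the forward and reversed paths are independent and identically distributed. Let $\beta(y)$ be the common conditional mean of $\chi$ and $\chi^-$. Let $\Var_w$ denote the variance of the coordinates of a vector under $w$, and put $W=\E_Q\Var_w(\beta(Y_0))$. Then $\E_Q\langle w',\chi\rangle=\E_Q\langle w,\chi\rangle+W/(2A)$. By stationarity, $b\,\LL(g_w)$ is the expected total loss over a block. Hence, for every $k$,
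\begin{equation}\label{block}
b\big(\LL(g_w)-\LL(g_k)\big)\leq\E_QR_k-\frac12\E_Q\langle w,\chi\rangle-\frac W{4A}+\frac Am .
\end{equation}

\emph{Step 3: learning $w$.} Use the windows of Section \ref{windows} with $n_0=nb$, where $n=\lceil\sqrt{m/(bd)}\rceil$. Each window consists of $n$ consecutive blocks, and a bar now denotes the mean over these blocks. Start from the uniform vector $w$. On each window, compute the regrets with the current $w$, and replace $w_k$ by $w_ke^{\lambda(\bar R_k-\Omega)}$, where
\[
\lambda=\frac1{8A},\qquad\Omega=\frac1\lambda\ln\sum_kw_ke^{\lambda\bar R_k}.
\]
The weights never exceed one. So, for every $k$, the sum of $\bar R_k-\Omega$ over the $J+1$ windows is at most $8A\ln N$.

We now bound $\Omega$. We have $R_k\leq\chi_k+(R_k-A)_+$, and convexity gives $e^{\lambda(R_k-A)_+}\leq1+\lambda\psi_k$. By Jensen's inequality, $e^{\lambda\bar R_k}\leq e^{\lambda\bar\chi_k}(1+\lambda\bar\psi_k)$. Since $\lambda|\bar\chi_k-\langle w,\bar\chi\rangle|\leq1/4$, and then by \eqref{budget},
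\[
\Omega\leq\langle w,\bar\chi\rangle+\lambda\Var_w(\bar\chi)+2\langle w,\bar\psi\rangle\leq\frac12\langle w,\bar\chi\rangle+\lambda\Var_w(\bar\chi)+\frac{2A}m .
\]
The current window is independent of $w$. The vector $\bar\chi$ is the mean of $\beta$ over the origins of the blocks, plus a mean of $n$ martingale differences whose coordinates have variance at most $A^2$. Thus $\E_Q\Var_w(\bar\chi)\leq2W+2A^2/n$. The resulting term $2\lambda W$ equals the gain $W/(4A)$ in \eqref{block}, and we obtain
\[
b\big(\LL(g_w)-\LL(g_k)\big)\leq\E(\bar R_k-\Omega\mid w)+\frac A{4n}+\frac{3A}m .
\]

Let $\hat g$ use $g_w$, with $w$ drawn uniformly among the vectors in force at the start of the $J+1$ windows. These vectors do not depend on the fictitious window. Averaging the last inequality gives
\[
\E\,\LL(\hat g)-\LL(g_k)\leq\frac Ab\Big(\frac{8\ln N}{J+1}+\frac1{4n}+\frac3m\Big)+\frac1m .
\]
Here $J+1\geq m/(nb+t_0)$, and $n\leq2\sqrt{m/(bd)}$ because $bd\leq\tau d\leq m$. The right-hand side is therefore at most
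\[
C\sqrt{\ln m}\,\Big(\sqrt{\frac dm}+\frac{\tau d\ln m}{m\sqrt b}\Big).
\]
Finally, either $b\geq\ell/3$, or $b=\tau$ and then $\tau d/(m\sqrt b)\leq\sqrt{d/m}$. In both cases the bound is at most $C(\ln m)^{3/2}\phi^{\rm rev}_\ell$. $\blacksquare$

\begin{thebibliography}{99}
\bibitem{AT} M. Aiolfi and A. Timmermann. Persistence in forecasting performance and conditional combination strategies. \emph{J. Econometrics}, 135, 2006.
\bibitem{BM} G. Blanchard and P. Massart. Discussion: Local Rademacher complexities and oracle inequalities in risk minimization. \emph{Ann. Statist.}, 34, 2006.
\bibitem{BJ} G. Box and G. Jenkins. \emph{Time Series Analysis: Forecasting and Control}. Holden-Day, 1970.
\bibitem{CBL} N. Cesa-Bianchi and G. Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
\bibitem{DRZ} D. Dai, P. Rigollet and T. Zhang. Deviation optimal learning using greedy $Q$-aggregation. \emph{Ann. Statist.}, 40, 2012.
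\bibitem{Duchi} J. Duchi, A. Agarwal, M. Johansson and M. Jordan. Ergodic mirror descent. \emph{SIAM J. Optim.}, 22, 2012.
\bibitem{GLR} R. Garnier, R. Langhendries and J. Rynkiewicz. Hold-out estimates of prediction models for Markov processes. arXiv:2204.05587, 2022.
\bibitem{GW} R. Giacomini and H. White. Tests of conditional predictive ability. \emph{Econometrica}, 74, 2006.
\bibitem{HJW} Y. Han, S. Jana and Y. Wu. Optimal prediction of Markov chains with and without spectral gap. arXiv:2106.13947, 2021.
\bibitem{KP} M. Kapralov and R. Panigrahy. Prediction strategies without loss. \emph{NeurIPS}, 2011.
\bibitem{Lecue} G. Lecu\'e. Optimal rates of aggregation in classification under low noise assumption. \emph{Bernoulli}, 13, 2007.
\bibitem{LP} C. Le\'on and F. Perron. Optimal Hoeffding bounds for discrete reversible Markov chains. \emph{Ann. Appl. Probab.}, 14, 2004.
\bibitem{LZ} T. Lyons and W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. \emph{Ast\'erisque}, 157--158, 1988.
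\bibitem{Nagaraj} D. Nagaraj, X. Wu, G. Bresler, P. Jain and P. Netrapalli. Least squares regression with Markovian data: fundamental limits and algorithms. \emph{NeurIPS}, 2020.
\bibitem{Paulin} D. Paulin. Concentration inequalities for Markov chains by Marton couplings and spectral methods. \emph{Electron. J. Probab.}, 20, 2015.
\bibitem{RR} G. Roberts and J. Rosenthal. General state space Markov chains and MCMC algorithms. \emph{Probab. Surveys}, 1, 2004.
\bibitem{Schapire} R. Schapire. Drifting games. \emph{Machine Learning}, 43, 2001.
\bibitem{Sharan} V. Sharan, S. Kakade, P. Liang and G. Valiant. Prediction with a short memory. arXiv:1612.02526, 2016.
\bibitem{Shihab} I. F. Shihab, S. Akter and A. Sharma. Minimax optimality and spectral routing for majority-vote ensembles under Markov dependence. arXiv:2604.13414, 2026.
\bibitem{ZT} I. Ziemann and S. Tu. Learning with little mixing. arXiv:2206.08269, 2022.
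\bibitem{ZTPM} I. Ziemann, S. Tu, G. Pappas and N. Matni. Sharp rates in dependent learning theory: avoiding sample size deflation for the square loss. arXiv:2402.05928, 2024.
\end{thebibliography}

\end{document}
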